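# Maximum bias of the marginal mean in heavy-tailed process functional regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional regression with a Student $t$ or slash process is meant to protect the estimated marginal mean against outlying curves. We determine how much protection remains when the curves are densely observed. A fixed number of noisy Gaussian curves share $n$ design points, and a fraction $p<1/2$ of them receive arbitrary non-random additive disturbances. A finite-dimensional mean, two variance components and, optionally, the degree parameter are estimated by maximum likelihood. For any fixed continuous, strictly positive definite kernel whose reproducing kernel Hilbert space contains a non-zero mean curve, we give a formula for the maximum bias as $n\to\infty$. It is exact up to an arbitrarily small change in $p$, and is governed by the eigenvalues of the kernel matrix with index near $pn$. On a regular grid with an intercept, the maximum bias is asymptotic to an explicit constant times $n^{\alpha+1/2}$ for a Matérn kernel of smoothness $\alpha$, and equals $n^{(p/2+o(1))n}$ for the squared exponential kernel. If the length scale is also estimated, with a fixed degree and a floor on the error variance, one shifted curve causes breakdown whenever $n$ is at least the number of curves.

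## 1 Introduction

Samples of curves often contain a few atypical subjects, who can distort the population-average curve fitted by a Gaussian process functional regression (GPFR) model. Cao et al. (2017) therefore proposed the heavy-tailed process functional regression (HPFR) model. Each subject has one latent scale variable, shared by its random curve and its measurement errors, and subjects with large Mahalanobis distances receive small weights. The same construction is used by Pinheiro et al. (2001), Gervini (2009), Shah et al. (2014) and Wang et al. (2015).

Cao et al. support the robustness of the marginal mean by simulations and a data analysis. Their theorem, on information consistency, lets the number $n$ of observations per curve tend to infinity. In this paper we ask what happens to robustness in that limit. How far can a given fraction of disturbed curves move the fitted mean, and how does the answer depend on the covariance kernel?

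The closest results keep $n$ fixed. Gervini (2009) and Wang et al. (2015) obtain bounded influence functions for $t$ models of curves, which describe infinitesimal contamination. Dümbgen and Tyler (2005) show that the $t_\nu$ functional with unstructured scatter has breakdown point $1/(n+\nu)$ at smooth distributions. For structured covariance matrices, breakdown results are available for S- and MM-estimators (Lopuhaä et al., 2023; Lopuhaä, 2025). The maximum bias (Huber, 1964) is more informative than either measure, and is known for several regression estimators (Berrendero et al., 2007). We know of no earlier calculation of it for a process regression model.

We obtain it for a general fixed kernel and a common design, with Gaussian curves under additive disturbances. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the kernel matrix, $\sigma^2$ the error variance and $p$ the fraction of disturbed curves. Suppose that the reproducing kernel Hilbert space (RKHS) contains a non-zero mean curve. Then the maximum bias lies between constant multiples of
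$$\sigma\sqrt{n/\lambda_{\lceil qn\rceil}}$$
for $q$ slightly below and slightly above $p$. It thus grows faster than $\sqrt n$, and faster still for smoother kernels. The choice between the $t$ and slash processes, and the degree parameter, do not enter the formula.

Section 2 describes the model and the disturbances. Section 3 gives a finite-sample breakdown result, illustrated by the simulation design of Cao et al. Section 4 contains the maximum bias formula and its evaluation for two families of kernels. Section 5 discusses the results, and the supplementary materials contain all proofs.

## 2 Model

### 2.1 The HPFR model

Suppose that $M$ subjects are observed at the same distinct points $t_1,\dots,t_n$ of a compact metric space $\mathcal T$. We use one symbol for a function and for its vector of values at these points. The marginal mean lies in a space $\mathcal V$ of continuous functions of finite dimension $D$, such as a B-spline space. The working model is
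$$
y_m\mid r_m\sim \mathrm N_n(\mu,\Sigma/r_m),\qquad r_m\sim \mathrm H,\qquad \mu\in\mathcal V, \tag{1}
$$
independently for $m=1,\dots,M$. The Student $t$ (T) process has $\mathrm H=\mathrm{Gamma}(\nu/2,\nu/2)$, and the slash (SL) process has $\mathrm H=\mathrm{Beta}(\nu,1)$. Except in Section 3,
$$
\Sigma=vC_n+\phi I,\qquad C_n=\{C(t_i,t_j)\},\qquad v>0,\ \phi\ge0, \tag{2}
$$
where the kernel $C$ is fixed and $v,\phi$ are estimated. Write $l(\mu,v,\phi;\mathrm H)$ for the marginal log-likelihood.

Our results in Section 4 use only the following property of the estimator. There are a constant $a>0$ and a possibly data-dependent law $\mathrm H$, with density $h$, such that
$$
r^{1-a}h(r)\ \text{is non-increasing},\qquad
l(\hat\mu,\hat v,\hat\phi;\mathrm H)\ge\sup_{\mu,v,\phi}l(\mu,v,\phi;\mathrm H)-o(n), \tag{3}
$$
where the $o(n)$ term is non-random. By Lemma 1, this holds for the T and SL maximum likelihood estimators (MLEs), with $\nu$ either fixed or estimated over $(0,\infty)$. If the supremum of the log-likelihood is not attained, any point within one unit of it may serve as the MLE.

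### 2.2 Disturbed curves

The data are generated as
$$
y_m=\mu_0+g_m+\tau_m+\varepsilon_m,\qquad
\tau_m\sim\mathrm N_n(0,v_0C_n),\quad \varepsilon_m\sim\mathrm N_n(0,\sigma^2I), \tag{4}
$$
with independent random terms, $\mu_0\in\mathcal V$, $v_0\ge0$ and $\sigma>0$. The disturbances $g_1,\dots,g_K\in\mathbb R^n$ are arbitrary non-random vectors, and $g_m=0$ for $m>K$. Schemes III–V of Cao et al. use disturbances of this kind. We put $p=K/M$ and define the maximum bias by
$$
\mathrm{MB}_n=\sup_{g_1,\dots,g_K}\ \operatorname{median}\|\hat\mu-\mu_0\|_\infty .
$$
Any other fixed quantile gives the same results.

It matters that the disturbed curves keep their measurement errors. If they could all be set equal to one element of $\mathcal V$, the T likelihood would be unbounded once $p>\nu/(n+\nu)$. This is the familiar exact-fit degeneracy (Kent and Tyler, 1991), and it plays no part below.

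## 3 An illustrative example: one shifted curve

The simulations of Cao et al. use the squared exponential kernel $\exp\{-w(t-t')^2/2\}$ with unknown $w$, together with a linear random effect. We first consider this larger covariance family at a fixed $n\ge2$:
$$
\Sigma=v\,\Omega+\sum_{k=1}^{k_0}\phi_kW_kW_k^\top+\phi I,\qquad
\Omega\in\mathcal C,\quad v,\phi_k\ge0,\quad \phi\ge\phi_{\min}>0. \tag{5}
$$
Here the $W_k$ are given non-zero vectors. The set $\mathcal C$ is a compact set of correlation matrices with non-negative entries, and it contains $\mathbf 1\mathbf 1^\top$. The squared exponential kernel with $w\in[0,\infty]$ is an example. As in Hennig (2004), the floor $\phi_{\min}$ excludes exact fits. It may be arbitrarily small.

**Theorem 1.** *Fit (1) and (5) by maximum likelihood, with $\mathbf 1\in\mathcal V$ and $\nu$ fixed. Put $a=\nu/2$ for T and $a=\nu$ for SL. Let $y_1,\dots,y_M$ be any data and $1\le K\le M/2$.*

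*(i) If $K(n+2a)>M$ and $A\mathbf 1$ is added to $K$ of the curves, then $\hat\mu=\theta_AA\mathbf 1+O(1)$ at the design points as $A\to\infty$, where $\liminf\theta_A>0$.*

*(ii) If $K(n+2a)<M$, then $\hat\mu$ stays bounded at the design points when $K$ curves are replaced by arbitrary vectors.*

The breakdown threshold for the T process is therefore $1/(n+\nu)$. This is the value of Dümbgen and Tyler (2005) for unstructured scatter, although (5) may have only a few parameters.

The simulation design has $M=20$ and $n=31$ or $61$. With any variance floor, moving one curve upward therefore carries the fitted mean to infinity at a linear rate, under both T and SL. The fitted kernel flattens into a random intercept with a large variance, so the shifted curve has a bounded Mahalanobis distance. This is compatible with the reported simulations, which concern other disturbances of moderate size.

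One might hope to remove the problem by fixing the kernel, as in (2). The next section shows how much this achieves.

## 4 Maximum bias for population-average inferences

### 4.1 A general kernel

For $\delta\ge0$, which stands for the ratio $\phi/v$, let
$$
R_\delta=(C_n+\delta I)^{-1},\qquad s_\delta^2=\sigma^2\operatorname{tr}R_\delta,\qquad
\eta_n(\delta)=1-\frac{(\operatorname{tr}R_\delta)^2}{n\operatorname{tr}R_\delta^2}.
$$
The function $\eta_n$ is continuous and tends to zero at infinity. It is non-increasing because $(\operatorname{tr}R_\delta^2)^2\le\operatorname{tr}R_\delta\operatorname{tr}R_\delta^3$. For $\eta>0$, put
$$
\delta_n(\eta)=\min\{\delta\ge0:\eta_n(\delta)\le\eta\},\qquad S_n(\eta)=s^2_{\delta_n(\eta)} .
$$
For every real $p\in(0,1/2)$, define
$$
B_n(p)^2=\sup_{0<\eta<p}S_n(\eta)\,\beta_p(\eta),\qquad
\beta_p(\eta)=\frac{\eta\,(p-\eta)}{(1-\eta)(1-p-\eta)} . \tag{6}
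$$
Let $\mathcal H$ be the RKHS of $C$, and set
$$
\mathcal E=\{f\in\mathcal V\cap\mathcal H:\|f\|_{\mathcal H}\le1\},\qquad c_{\mathcal V}=\max_{f\in\mathcal E}\|f\|_\infty .
$$

**Theorem 2.** *Assume the following.*

**(A1)** *The kernel $C$ is continuous and strictly positive definite.*

**(A2)** *The empirical distribution of the design converges weakly to a distribution with support $\mathcal T$.*

**(A3)** *The data follow (4), with $M,K,\mathcal V,v_0,\sigma$ fixed and $0<p<1/2$, and the estimator satisfies (3).*

*Let $0<p'<p<p''<1/2$ and $n\to\infty$.*

*(i) For every sequence of disturbances, the sup-norm distance from $(\hat\mu-\mu_0)/B_n(p'')$ to $\mathcal E$ tends to zero in probability.*

*(ii) Let $f\in\mathcal V\cap\mathcal H$ with $\|f\|_{\mathcal H}=1$. There are non-random numbers $A_n$ and $B_n^*\ge B_n(p')$ such that, for $g_1=\dots=g_K=A_nf$, we have $\|(\hat\mu-\mu_0)/B_n^*-f\|_\infty\to0$ in probability.*

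*(iii) For every $x\in(0,1/2)$ and $0<q<x<q'<1$, there are $c,c'>0$, depending only on $x,q,q'$, with*
$$
c\,\sigma\sqrt{n/\lambda_{\lceil qn\rceil}}\le B_n(x)\le c'\sigma\sqrt{n/\lambda_{\lceil q'n\rceil}} .
$$
*Moreover, $B_n(x)/\sqrt n\to\infty$.*

Parts (i) and (ii) give
$$
\{c_{\mathcal V}-o(1)\}B_n(p')\le \mathrm{MB}_n\le\{c_{\mathcal V}+o(1)\}B_n(p''). \tag{7}
$$
They also identify the shape of the set of attainable biases as the ellipsoid $\mathcal E$. Neither $\mathrm H$ nor $v_0$ appears in (6).

The mechanism can be described informally. For a disturbance $g\in\mathcal H$, the Mahalanobis distance is roughly proportional to $s_\delta^2+\|g\|_{\mathcal H}^2$, where the first term comes from the measurement errors. The curve is downweighted only when $\|g\|_{\mathcal H}$ is comparable to $s_\delta$. However, the disturbed curves also lower the fitted $\delta$, which raises $s_\delta$. They can continue to do so until $\delta$ reaches the eigenvalues with index near $pn$.

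The last assertion of (iii) follows from $\log|I+C_n|=o(n)$. This is the fixed-design form of the regret condition that Seeger et al. (2008) and Cao et al. (2017) use to obtain information consistency.

### 4.2 Matérn kernels

Let $\mathcal T=[0,1]$ and $t_i=i/n$. For $\alpha,w,c_0>0$, consider
$$
C(t,t')=\frac{c_0}{2\pi}\int_{\mathbb R}e^{ix(t-t')}(w^2+x^2)^{-\alpha-1/2}\,dx .
$$
Define
$$
\Lambda(x)=c_0\sum_{k\in\mathbb Z}|x+2\pi k|^{-2\alpha-1},\qquad
F_j(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\{\Lambda(x)+z\}^{-j}dx .
$$
Let $z(\eta)$ be the least $z\ge0$ with $1-F_1(z)^2/F_2(z)\le\eta$.

**Theorem 3.** *For this kernel and design, under (A3),*
$$
\frac{\mathrm{MB}_n}{n^{\alpha+1/2}}\to\sigma\,c_{\mathcal V}\,\Gamma_\alpha(p),\qquad
\Gamma_\alpha(p)^2=\max_{0<\eta<p}F_1\{z(\eta)\}\,\beta_p(\eta).
$$
*In particular, for $C(t,t')=e^{-w|t-t'|}$,*
$$
\Gamma_{1/2}(p)^2=\frac8w\max_{0<\eta<p}\frac{\bar\eta^2}{1-\bar\eta^2}\,\beta_p(\eta),\qquad \bar\eta=\min(\eta,1/3).
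$$

The RKHS is a Sobolev space and contains all polynomials, so $c_{\mathcal V}>0$ for every B-spline space. For the exponential kernel, $\Gamma_{1/2}(p)\sim\{27/(32w)\}^{1/2}p^2$ as $p\to0$. The leading term is thus of second order in $p$, whereas an influence function describes only the first order.

### 4.3 The squared exponential kernel

The RKHS of this kernel does not contain the constant function (Steinwart et al., 2006), so $c_{\mathcal V}$ can vanish. The eigenvalues still determine the bias on the logarithmic scale.

**Theorem 4.** *Let $\mathcal T=[0,1]$, $t_i=i/n$ and $C(t,t')=\exp\{-w(t-t')^2/2\}$, with $w>0$ fixed. If (A3) holds and $\mathcal V$ contains the constants, then*
$$
\frac{\log\mathrm{MB}_n}{n\log n}\to\frac p2 .
$$
*The lower bound is obtained by vertical shifts of the disturbed curves.*

## 5 Concluding remarks and discussion

In the setting studied here, the robustness of the HPFR mean is determined by the spectrum of the kernel. Fixing the length scale replaces the breakdown of Theorem 1 by a bias that grows polynomially in $n$ for Matérn kernels and faster than exponentially for the squared exponential kernel. A smaller degree parameter does not change these limits.

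The growth is caused by the likelihood, not by the estimation problem. Suppose that each subject is fitted by least squares in $\mathcal V$ and the median of each coefficient is taken. For $p<1/2$, each median lies within the range of the undisturbed subjects' coefficients. This estimator has error $O_p(1)$, uniformly in $n$ and in the disturbances. Other options include robust location estimators for discretely sampled curves (Kalogridis et al., 2026) and models with separate heavy tails for random effects and errors (de la Cruz and Humeniy, 2026). We have not studied their maximum bias.

Theorems 2–4 are limits at fixed $M$ and $p$, and they need not be accurate when $pn$ is small. They assume a common design and Gaussian undisturbed curves. Subject-specific covariates and heavy-tailed undisturbed curves are not covered.

## Supplementary materials

We write $\|\cdot\|$ for the Euclidean norm. In any inner product space,
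$$
1+|x|^2\le2(1+|x-y|^2)(1+|y|^2). \tag{8}
$$

### S1 Proof of Theorem 1

The MLE exists because the negative log-likelihood is continuous and coercive on a closed parameter set. Let $d_m=(y_m-\mu)^\top\Sigma^{-1}(y_m-\mu)$. For both T and SL, the density lies between constant multiples of $|\Sigma|^{-1/2}(1+d_m)^{-n/2-a}$. Hence the MLE minimizes, up to $O(1)$,
$$
Q=\log|\Sigma|+\frac{n+2a}{M}\sum_m\log(1+d_m).
$$
Put $\gamma=K(n+2a)/M$. Let $\lambda\ge\lambda'$ be the two largest eigenvalues of the fitted $\Sigma$.

(i) The choice $\mu=0$, $\Sigma=A^2\mathbf 1\mathbf 1^\top+\phi_{\min}I$ gives $Q=\log A^2+O(1)$. For large $A$, any $\mu$ is at distance at least a constant times $A$ from all shifted curves or from all unshifted curves. Each group has at least $K$ members, so at the MLE
$$
\log\lambda'+\log(\lambda/A^2)+\gamma\log(1+cA^2/\lambda)\le O(1).
$$
Since $\gamma>1$, this forces $\lambda\asymp A^2$ and $\lambda'=O(1)$. Returning to $Q$, all $d_m$ are $O(1)$.

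Comparing a shifted with an unshifted curve now gives $A^2\mathbf 1^\top\Sigma^{-1}\mathbf 1=O(1)$. As $\lambda'$ is bounded, the leading eigenvector of $\Sigma$ approaches the direction of $\mathbf 1$. On its orthogonal complement, the quadratic form $\phi_kW_kW_k^\top$ is bounded by $\lambda'$. Thus $\phi_k=O(1)$ unless $W_k$ is a multiple of $\mathbf 1$. Interlacing for the $2\times2$ principal submatrices of $v\Omega$ gives $v(1-\Omega_{ij})\le\lambda'$. Hence $\Sigma$ is a multiple of $\mathbf 1\mathbf 1^\top$ plus a bounded matrix.

Let the columns of $N$ be an orthonormal basis of $\mathcal V^\perp\subset\mathbb R^n$. The generalized least squares projection onto $\mathcal V$ is
$$P=I-\Sigma N(N^\top\Sigma N)^{-1}N^\top .$$
It is bounded, since $\mathbf 1^\top N=0$ and $\Sigma\succeq\phi_{\min}I$. The score equation for $\mu$ reads $\hat\mu=P\sum\pi_my_m/\sum\pi_m$, where $\pi_m=\mathrm E(r_m\mid y_m)$ is a positive continuous function of $d_m$. The claim follows, with $\theta_A$ the share of the total weight carried by the shifted curves.

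(ii) Put $T=\log(1+\hat\mu^\top\Sigma^{-1}\hat\mu)$, and compare the MLE with $(0,\phi_{\min}I)$. By (8), a replaced curve satisfies
$$\log(1+\|y_m\|^2/\phi_{\min})\le\log\lambda+\log(1+d_m)+T+O(1),$$
and an original curve satisfies $\log(1+d_m)\ge T-O(1)$. Therefore
$$
(1-\gamma)\log\lambda+(n+2a)(1-2K/M)\,T\le O(1).
$$
Both coefficients are positive, so $\lambda$, $T$ and $\hat\mu$ are bounded. ∎

### S2 Preliminary lemmas

From now on (A1)–(A3) hold, and an arbitrary sequence of disturbances is fixed.

**Lemma 1.** *The T and SL MLEs satisfy (3), with $\nu$ fixed or estimated.*

*Proof.* For fixed $\nu$, take $a=\nu$. If $\hat\nu\le2$, take $a=2$ and the fitted $\mathrm H$.

For $\hat\nu>2$ we use the law with $\nu=1$, whose density $h_1$ is non-increasing. Let $\varphi_r$ be the $\mathrm N_n(\mu,\Sigma/r)$ density at a given point, and let $P_\nu=\mathrm E_\nu\varphi_r$. For $nr/(n+1)\le r'\le r$ we have $\varphi_{r'}\ge e^{-1/2}\varphi_r$. Thus $P_1\ge e^{-1/2}rh_1(r)\varphi_r/(n+1)$, and
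$$
P_\nu\le e^{1/2}(n+1)\,\mathrm E_\nu[\{rh_1(r)\}^{-1}]\,P_1 .
$$
The expectation is $\nu/(\nu-1)$ for SL and $\sqrt{2\pi}\,\mathrm E_\nu(r^{-1/2}e^{r/2})$ for T. Both are bounded over $\nu\ge2$. So the MLE maximizes the log-likelihood with $\nu=1$ up to $O(\log n)$. ∎

Define
$$
|x|_\delta^2=x^\top R_\delta x,\qquad L(\delta)=n^{-1}\log|C_n+\delta I|,\qquad G(\delta)=L(\delta)+\log s_\delta^2 .
$$
Both $|x|_\delta$ and $s_\delta$ decrease in $\delta$. Differentiation gives
$$
dG=\eta_n\,d\log s_\delta^2,\qquad dL=-(1-\eta_n)\,d\log s_\delta^2 . \tag{9}
$$
Since $\delta\operatorname{tr}R_\delta^2\le\operatorname{tr}R_\delta$,
$$
1-\eta_n(\delta)\ge\delta\operatorname{tr}R_\delta/n. \tag{10}
$$
For $x\in\mathbb R^n$, the kernel ridge fit $f^*=\sum_i(R_\delta x)_iC(\cdot,t_i)$ satisfies
$$
\|f^*\|_{\mathcal H}\le|x|_\delta,\qquad \|x-f^*\|^2\le\delta|x|_\delta^2 . \tag{11}
$$

**Lemma 2.**

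*(a) $L(1)\to0$. Consequently $\operatorname{tr}(C_nR_1)=o(n)$, $\operatorname{tr}R_\delta\sim n/\delta$ for fixed $\delta\in(0,1]$, $\eta_n(1)\to0$, and $\lambda_{\lceil qn\rceil}\to0$ for fixed $q\in(0,1)$.*

*(b) For large $n$, $|f|_1\ge c\|f\|_\infty$ on $\mathcal V$. If $f_n\to f$ in $\mathcal V$, then $\liminf|f_n|_1\ge\|f\|_{\mathcal H}$, taken as infinite for $f\notin\mathcal H$. For $f\in\mathcal V\cap\mathcal H$, $|f|_\delta$ is at most $\|f\|_{\mathcal H}$ and converges to it uniformly in $\delta\in[0,1]$.*

*(c) For $0<q<\eta<q'<1$, there are $c,c'>0$, depending only on $q,\eta,q'$, with*
$$c\,\sigma^2n/\lambda_{\lceil qn\rceil}\le S_n(\eta)\le c'\sigma^2n/\lambda_{\lceil q'n\rceil}.$$

*Proof.* (a) Given $\epsilon>0$, compactness gives a subspace of $\mathcal H$, of some finite dimension $k$, within squared distance $\epsilon$ of every $C(\cdot,t)$. So $C_n$ is a sum of two positive semidefinite matrices, one of rank at most $k$ and one of trace at most $\epsilon n$. Hence $nL(1)\le k\log(1+\operatorname{tr}C_n)+\epsilon n$, and $L(1)\to0$. The consequences follow from (10) and the inequalities
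$$n-\delta\operatorname{tr}R_\delta\le\operatorname{tr}(C_nR_1)/\delta\le nL(1)/\delta,\qquad q\log(1+\lambda_{\lceil qn\rceil})\le L(1).$$

(b) The first claim follows from $|f|_1^2\ge\|f\|^2/(1+\operatorname{tr}C_n)$ and (A2). Suppose that $|f_n|_1\le b$ along a subsequence. By (11), there are $f_n^*$ with $\|f_n^*\|_{\mathcal H}\le b$ and $\|f_n-f_n^*\|^2/n\to0$. Closed balls of $\mathcal H$ are compact in the sup norm, and by (A2) any limit of $f_n^*$ equals $f$. Thus $\|f\|_{\mathcal H}\le b$.

Finally, $|f|_0$ is the norm of the projection of $f\in\mathcal H$ onto the span of the $C(\cdot,t_i)$. Hence $|f|_1\le|f|_\delta\le|f|_0\le\|f\|_{\mathcal H}$ for $\delta\in[0,1]$, which gives the last claim.

(c) Take $\delta=k\lambda_{\lceil qn\rceil}$, where $(1-q)k/(1+k)=1-\eta$. Then $\delta\operatorname{tr}R_\delta\ge(1-\eta)n$. By (10), $\delta_n(\eta)\le\delta$, and the lower bound follows.

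For the upper bound, take $\delta=\delta_n(\eta)$ and $j=\lceil q'n\rceil$. The Cauchy–Schwarz inequality gives
$$
\operatorname{tr}R_\delta\le\frac j{\lambda_j}+\{(n-j)\operatorname{tr}R_\delta^2\}^{1/2}
\le\frac n{\lambda_j}+\Big(\frac{1-q'}{1-\eta}\Big)^{1/2}\operatorname{tr}R_\delta .
$$
The last coefficient is less than one. ∎

Write $\hat b=\hat\mu-\mu_0$, $\hat\delta=\hat\phi/\hat v$ and $Q_m(b,\delta)=|y_m-\mu_0-b|_\delta^2$. For $n>D$, almost surely $Q_m>0$ for all $b\in\mathcal V$ and $\delta\ge0$. The next lemma reduces the likelihood to a scale-free criterion of the type introduced by Tyler (1987).

**Lemma 3.** *For $b\in\mathcal V$ and $\delta\ge0$, put $x_m=\log\{Q_m(\hat b,\hat\delta)/Q_m(b,\delta)\}$. There are weights with $\sum\omega_m=1$ and $|\omega_m-1/M|\le2a/n$ such that*
$$
L(\hat\delta)-L(\delta)+\sum_m\omega_mx_m\le o(1),
$$
*uniformly in $(b,\delta)$.*

*Proof.* Let $k(r)=r^{1-a}h(r)$. The density of one curve is a constant times $|\Sigma|^{-1/2}d^{-n/2-a}\Phi(d)$, where $d=Q_m/v$ and
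$$
\Phi(d)=\int_0^\infty u^{n/2+a-1}e^{-u/2}k(u/d)\,du .
$$
By (3), $\Phi$ is non-decreasing. Compare the estimator with $\mu=\mu_0+b$, $v=\hat v\exp(-\max_jx_j)$ and $\phi=v\delta$. No Mahalanobis distance decreases under this change, so (3) gives
$$
\sum_m\Big\{L(\hat\delta)-L(\delta)+x_m+\frac{2a}n\big(x_m-\max_jx_j\big)\Big\}\le o(1).
$$
Divide by $M$. ∎

Put $\delta_*=\delta_n(1-n^{-1/2})$ and $J=[\delta_*,1]$. By Lemma 2(a), $\delta_n(\eta)\in J$ for large $n$, uniformly for $\eta$ in compact subsets of $(0,1)$.

**Lemma 4.**

*(a) Uniformly in $b\in\mathcal V$ and $\delta\in J$,*
$$Q_m(b,\delta)=\{1+o_p(1)\}\,(s_\delta^2+|g_m-b|_\delta^2).$$

*(b) There is a random $c_n\in(0,1]$ with $1/c_n=O_p(1)$ such that, for all $b\in\mathcal V$ and $\delta\le\delta_*$,*
$$\max_{m>K}\{Q_m(b,\delta)-Q_m(b,\delta_*)\}\ge c_n(s_\delta^2-s_{\delta_*}^2).$$

*Proof.* Use an eigenbasis of $C_n$, ordered so that the eigenvalues of $R_\delta$ are $\rho_1\ge\dots\ge\rho_n$, and put $\rho_{n+1}=0$. The ordering does not depend on $\delta$. Let $x^{(k)}$ denote the first $k$ coordinates of $x$.

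(a) Put $\xi=\varepsilon_m/\sigma$ and $\mathcal V'=\operatorname{span}(\mathcal V,g_m)$. Let $Y_k$ be the squared length of the projection of $\xi^{(k)}$ onto $\{x^{(k)}:x\in\mathcal V'\}$. It is chi-squared with at most $D+1$ degrees of freedom. For fixed $\epsilon\in(0,1)$, the strong law and a union bound give
$$
Z=\max_{k\le n}\Big(\big|\|\xi^{(k)}\|^2-k\big|+Y_k/\epsilon-\epsilon k\Big)_+=O_p(1).
$$
For $x\in\mathcal V'$ we have $2|\langle\xi^{(k)},x^{(k)}\rangle|\le\epsilon\|x^{(k)}\|^2+Y_k/\epsilon$. Therefore
$$
\big|\|\xi^{(k)}+x^{(k)}\|^2-k-\|x^{(k)}\|^2\big|\le\epsilon(k+\|x^{(k)}\|^2)+Z .
$$
Multiplying by $\rho_k-\rho_{k+1}$ and summing over $k$,
$$
\big||\xi+x|_\delta^2-\operatorname{tr}R_\delta-|x|_\delta^2\big|\le\epsilon(\operatorname{tr}R_\delta+|x|_\delta^2)+Z\rho_1 .
$$
On $J$ we have $\rho_1\le(\operatorname{tr}R_\delta^2)^{1/2}\le n^{-1/4}\operatorname{tr}R_\delta$, so the last term is negligible.

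It remains to show that $\sup_{\delta\le1}|\tau_m|_\delta^2/s_\delta^2=o_p(1)$. For $\delta\le\epsilon$, the ratio is at most $|\tau_m|_0^2/s_\epsilon^2$, which tends in probability to $v_0\epsilon/\sigma^2$. For $\epsilon\le\delta\le1$, it is at most $|\tau_m|_1^2/(\epsilon s_1^2)$, whose expectation tends to zero by Lemma 2(a). Since $\epsilon$ is arbitrary, (a) follows.

(b) Subjects $M-1$ and $M$ are undisturbed. By the triangle inequality, the maximum is at least a quarter of the quadratic form $R_\delta-R_{\delta_*}$ evaluated at $y_M-y_{M-1}$. This vector has independent centred normal coordinates with variances at least $2\sigma^2$. Denote their standardized versions by $\xi_j$.

The form has eigenvalues $(\delta_*-\delta)\rho_j(\delta)\rho_j(\delta_*)$, which are non-increasing in $j$. Summation by parts gives the claim with
$$c_n=\min\Big\{1,\ \min_{k\le n}\frac1{2k}\sum_{j\le k}\xi_j^2\Big\}.$$
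The strong law gives $1/c_n=O_p(1)$. ∎

Let $\tilde\delta$ be the point of $J$ nearest to $\hat\delta$. Write $\tilde s=s_{\tilde\delta}$ and
$$\ell_m(b,\delta)=\log(1+|g_m-b|_\delta^2/s_\delta^2).$$

**Lemma 5.** *There is a non-random sequence $\epsilon_n\to0$ such that the following holds with probability tending to one. For every $(b,\delta)\in\mathcal V\times J$, with the weights of Lemma 3,*
$$
G(\delta)-G(\tilde\delta)+\sum_m\omega_m\{\ell_m(b,\delta)-\ell_m(\hat b,\tilde\delta)\}\ge-\epsilon_n . \tag{12}
$$

*Proof.* By Lemmas 3 and 4(a), it is enough to show for each $m$ that
$$
L(\hat\delta)+\log Q_m(\hat b,\hat\delta)\ge L(\tilde\delta)+\log Q_m(\hat b,\tilde\delta)-o_p(1).
$$
If $\hat\delta>1$, this follows from $L(\hat\delta)\ge\log\hat\delta$, $\hat\delta R_{\hat\delta}\succeq R_1$ and $L(1)\to0$.

If $\hat\delta<\delta_*$, put $u=s_{\hat\delta}^2/s_{\delta_*}^2\ge1$. We have $Q_m(\hat b,\hat\delta)\ge Q_m(\hat b,\delta_*)$, and (9) gives $L(\hat\delta)\ge L(\delta_*)-n^{-1/2}\log u$. So it suffices to prove $u=O_p(1)$.

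Apply Lemma 3 at $(0,\delta_*)$, and put $T=\log(1+|\hat b|_{\delta_*}^2/s_{\delta_*}^2)$. Lemma 4(a) and (8) give $x_m\ge-T-O_p(1)$ for $m\le K$, and $x_m\ge T-O_p(1)$ for $m>K$. By Lemma 4(b), one undisturbed subject $j$ also satisfies
$$
x_j\ge\log\{e^T+c_n(u-1)\}-O_p(1)\ge\tfrac12T+\tfrac12\log(c_nu)-O_p(1).
$$
Use this bound for subject $j$. The total coefficient of $T$ in Lemma 3 then tends to $(M-2K-\frac12)/M>0$. Hence $(\omega_j/2-n^{-1/2})\log u\le O_p(1)$. ∎

### S3 Proof of Theorem 2

**Part (iii).** The function $S_n$ is non-decreasing and $0<\beta_x\le1$ on $(0,x)$. The bounds therefore follow from Lemma 2(c), and the limit from Lemma 2(a).

**Part (i).** We show that (12) implies
$$
|\hat b|_{\tilde\delta}\le B_n(p'')\quad\text{for all large }n. \tag{13}
$$
This suffices, since $|\hat b|_1\le|\hat b|_{\tilde\delta}$. Indeed, by Lemma 2(b), the sets $\{f\in\mathcal V:|f|_1\le1\}$ are eventually uniformly bounded, and all their limit points lie in $\mathcal E$.

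Suppose that along a subsequence there are outcomes satisfying (12) and violating (13). Put $X_n=|\hat b|_{\tilde\delta}/\tilde s$. Taking $(b,\delta)=(0,\tilde\delta)$ in (12) and using (8),
$$\{1-2p-o(1)\}\log(1+X_n^2)\le O(1).$$
So we may assume $X_n\to X<\infty$. By part (iii) and $s_1^2\le\sigma^2n$, we have $\tilde s/s_1\to\infty$. Hence, for each fixed $\kappa\ge1$ and large $n$, some $\delta\in[\tilde\delta,1]$ has $s_\delta=\tilde s/\kappa$.

Use this $\delta$ in (12). Obtain $b$ by moving $\hat b$ towards zero by $\Delta\tilde s$ in the norm $|\cdot|_{\tilde\delta}$, where $\Delta=0$ or $0<\Delta<X$. Suppose that $\eta_n\ge\eta$ on $[\tilde\delta,\delta]$ for large $n$, which is always true for $\eta=0$. By (9) and $|\cdot|_\delta\le|\cdot|_{\tilde\delta}$, the limit of (12) gives
$$
0\le-2\eta\log\kappa+(1-p)\log\frac{1+\kappa^2(X-\Delta)^2}{1+X^2}
+p\sup_{U\ge0}\log\frac{1+\kappa^2(U+\Delta)^2}{1+U^2}. \tag{14}
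$$

First, $X\le1$. Otherwise take $\kappa=1$ and $\Delta=X-1/X$. The identity
$$X^2(1+U^2)-1-(U+\Delta)^2=(X^2-1)(U-1/X)^2$$
bounds the right side of (14) by $(2p-1)\log X^2<0$.

Write $X=\tan(\psi/2)$ with $0\le\psi\le\pi/2$. This is the usual circular parametrization of the Cauchy likelihood (see McCullagh, 1996). In (14), take $\Delta=\epsilon\gamma_1$ and $\kappa=1+\epsilon\gamma_2$, with $\gamma_1,\gamma_2\ge0$, and let $\epsilon\downarrow0$. The first-order expansion is uniform in $U$, and
$$
\frac{2U\gamma_1+2U^2\gamma_2}{1+U^2}\le\gamma_2+(\gamma_1^2+\gamma_2^2)^{1/2}.
$$
We obtain
$$
\gamma_1(1-p)\sin\psi+\gamma_2\{(1-p)\cos\psi-1+2\eta\}\le p\,(\gamma_1^2+\gamma_2^2)^{1/2}.
$$
If $X=0$, only $\gamma_1=0$ is available, but that case implies the others. Maximizing over directions,
$$
(1-p)^2\sin^2\psi+\{(1-p)\cos\psi-1+2\eta\}_+^2\le p^2 . \tag{15}
$$

The case $\eta=0$ shows that $(1-p)\sin\psi\le p$. We may therefore define $\eta^*$ by
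$$
z=1-2\eta^*=(1-p)\cos\psi-\{p^2-(1-p)^2\sin^2\psi\}^{1/2},
$$
and then (15) says that $\eta\le\eta^*$. The number $z$ is the smaller root of
$$z^2-2z(1-p)\cos\psi+1-2p=0.$$
Both roots are positive and the larger is at most one, so $0<\eta^*\le p$. Eliminating $\cos\psi$ gives
$$
X^2=\frac{1-\cos\psi}{1+\cos\psi}=\frac{(1-z)(z-1+2p)}{(1+z)(z+1-2p)}=\beta_p(\eta^*).
$$

Since $\beta_{p''}(\eta^*)>\beta_p(\eta^*)$, there is $\eta\in(\eta^*,p'')$ with $\beta_{p''}(\eta)>X^2$. The failure of (13) gives $X_n^2\tilde s^2>S_n(\eta)\beta_{p''}(\eta)$. Thus $\tilde s^2/\kappa^2>S_n(\eta)$ for all $\kappa$ close to one and large $n$. This means that $\delta<\delta_n(\eta)$, so $\eta_n\ge\eta$ on $[\tilde\delta,\delta]$. Then (15) holds with $\eta>\eta^*$, a contradiction.

**Part (ii).** We prove a statement that also allows $f\notin\mathcal H$.

**Lemma 6.** *Let $f\in\mathcal V\setminus\{0\}$. Let $\eta$, which may depend on $n$, stay in a compact subset of $(0,p)$. Put*
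$$\theta=\frac{p-\eta}{1-2\eta},\qquad u_0=\frac{\beta_p(\eta)^{1/2}}{\theta}.$$
*Let the non-random point $\delta_0$ minimize*
$$G_\eta(\delta)=G(\delta)-\eta\log(s_\delta^2/|f|_\delta^2)$$
*over $J$ up to $o(1)$, and set $A=u_0s_{\delta_0}/|f|_{\delta_0}$. If $g_1=\dots=g_K=Af$, then*
$$
A|f|_{\tilde\delta}/\tilde s=u_0+o_p(1),\qquad |\hat b/(\theta A)-f|_{\tilde\delta}=o_p(|f|_{\tilde\delta}).
$$

*Proof.* By passing to subsequences, we may assume that $\eta$ converges. For a unit vector $e\in\mathbb R^D$, consider
$$
\Psi(x,u)=(1-p)\log(1+\|x\|^2)+p\log(1+\|ue-x\|^2)-\eta\log u^2,\qquad x\in\mathbb R^D,\ u>0 .
$$
For $D=1$ this is the criterion for a $t$ location-scale fit to a two-point distribution, whose solution is known (see Dudley et al., 2009). We include the calculation. By (8),
$$
\Psi\ge(1-2p)\log(1+\|x\|^2)+p\log(1+u^2)-\eta\log u^2-\log2 .
$$
So $\Psi$ is coercive, locally uniformly in $0<\eta<p<1/2$.

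At a minimum, $x=x_1e$ with $0\le x_1\le u$. With $x_2=u-x_1$, the critical equations are
$$
(1-p)x_1=\frac\eta u(1+x_1^2),\qquad px_2=\frac\eta u(1+x_2^2).
$$
Subtraction gives $(1-p-\eta)x_1=(p-\eta)x_2$, so $x_1=\theta u$. The first equation then gives $x_1^2=\beta_p(\eta)$. The unique minimizer is therefore $(\theta u_0e,u_0)$.

Identify $(\mathcal V,|\cdot|_\delta)$ isometrically with $\mathbb R^D$, sending $f/|f|_\delta$ to $e$. Then
$$
G(\delta)+\sum_m\omega_m\ell_m(b,\delta)=G_\eta(\delta)+\eta\log A^2+\Psi\big(b/s_\delta,\ A|f|_\delta/s_\delta\big),
$$
where $p$ in $\Psi$ is replaced by $\sum_{m\le K}\omega_m=p+O(1/n)$. Apply (12) at $(\theta Af,\delta_0)$. Since $G_\eta(\tilde\delta)\ge G_\eta(\delta_0)-o(1)$, we get
$$\Psi(\hat b/\tilde s,\ A|f|_{\tilde\delta}/\tilde s)\le\Psi(\theta u_0e,u_0)+o_p(1).$$
Coercivity and uniqueness of the minimizer give both claims. ∎

Now let $\|f\|_{\mathcal H}=1$, and let $\eta_1>0$ maximize $\beta_{p'}$ on $(0,p')$. Since $S_n$ is non-decreasing, the supremum defining $B_n(p')$ may be restricted to $[\eta_1,p']$. On this interval $\beta_p\ge(1+c)\beta_{p'}$ for some $c>0$. We can therefore choose $\eta\in[\eta_1,p']$, depending on $n$, with $S_n(\eta)\beta_p(\eta)\ge B_n(p')^2$.

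By (9), $\delta_n(\eta)$ minimizes $G(\delta)-\eta\log s_\delta^2$. By Lemma 2(b), it is an admissible $\delta_0$ in Lemma 6. Take $A_n=A$ and
$$B_n^*=\theta A=\{S_n(\eta)\beta_p(\eta)\}^{1/2}/|f|_{\delta_0}\ge B_n(p').$$
Lemmas 6 and 2(b) give $\|\hat b/B_n^*-f\|_\infty=o_p(1)$. ∎

### S4 Proof of Theorem 3

The matrix $n^{2\alpha}C_n$ is Toeplitz with symbol
$$
\Lambda_n(x)=c_0\sum_{k\in\mathbb Z}\{(x+2\pi k)^2+w^2/n^2\}^{-\alpha-1/2}.
$$
These symbols increase to $\Lambda$ and have a common positive lower bound. Put $T=n^{2\alpha}C_n+zI$ for $z\ge0$. We first prove the Szegő-type limit $n^{-1}\operatorname{tr}T^{-1}\to F_1(z)$.

For $u\in\mathbb R^n$ and an index $j$, let $P(x)=\sum_ku_ke^{i(k-j)x}$. Then
$$
(T^{-1})_{jj}=\max_u(2u_j-u^\top Tu)=\max_u\frac1{2\pi}\int_{-\pi}^\pi\{2\operatorname{Re}P-(\Lambda_n+z)|P|^2\}\,dx .
$$
This is at most $(2\pi)^{-1}\int(\Lambda_n+z)^{-1}$, which tends to $F_1(z)$.

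Conversely, a fixed real cosine polynomial $P$ is available for all but a bounded number of indices $j$. Since $\Lambda_n\le\Lambda$, it gives
$$
(T^{-1})_{jj}\ge F_1(z)-\frac1{2\pi}\int_{-\pi}^\pi(\Lambda+z)\{P-(\Lambda+z)^{-1}\}^2dx .
$$
Take $P=(1-\cos x)^kP_1$ with an integer $k>\alpha$. The measure $(1-\cos x)^{2k}(\Lambda+z)\,dx$ is finite, and cosine polynomials $P_1$ are dense among the even functions in its $L^2$ space. So the last integral can be made arbitrarily small, and the limit follows.

The functions $z\mapsto n^{-1}\operatorname{tr}T^{-1}$ have uniformly bounded second derivatives on $[0,\infty)$. Their first derivatives therefore converge, that is, $n^{-1}\operatorname{tr}T^{-2}\to F_2(z)$. Hence
$$\eta_n(zn^{-2\alpha})\to1-F_1(z)^2/F_2(z).$$
The limit is strictly decreasing, because $F_2^2<F_1F_3$. It follows that $n^{2\alpha}\delta_n(\eta)\to z(\eta)$ and
$$
\frac{S_n(\eta)}{\sigma^2n^{2\alpha+1}}\to F_1\{z(\eta)\}.
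$$
The functions on the left are monotone and uniformly bounded, and the limit is continuous. The convergence is thus locally uniform in $\eta>0$. As $\beta_x(\eta)\to0$ when $\eta\to0$, we obtain $B_n(x)\sim\sigma\Gamma_\alpha(x)n^{\alpha+1/2}$ for every $x\in(0,1/2)$. Since $\Gamma_\alpha$ is continuous, (7) proves the first assertion.

For the exponential kernel, $c_0=2w$ and $\Lambda(x)=w/(1-\cos x)$. With $k=(1+2z/w)^{1/2}$, integration and $F_2=-F_1'$ give
$$
F_1(z)=\frac{2}{wk(k+1)},\qquad 1-\frac{F_1(z)^2}{F_2(z)}=\frac1{2k+1}.
$$
Therefore $F_1\{z(\eta)\}=8\bar\eta^2/\{w(1-\bar\eta^2)\}$. ∎

### S5 Proof of Theorem 4

The functions $e_k(t)=(w^k/k!)^{1/2}t^ke^{-wt^2/2}$, $k\ge0$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006), and $C(t,t')=\sum_ke_k(t)e_k(t')$.

The Lagrange polynomials of the grid have denominators of modulus $(i-1)!(n-i)!/n^{n-1}\ge e^{-O(n)}$. They are therefore bounded by $e^{O(n)}$ on the complex unit disc, and so are their coefficients. In particular, the inverse Vandermonde matrix of the grid has norm at most $e^{O(n)}$.

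**Upper bound.** Keeping the terms $k<n$ in the expansion of $C_n$ bounds $\lambda_j$ from below. The trace of the terms $k\ge j-1$ bounds it from above. Thus
$$
e^{-O(n)}\min_{k<j}\frac{w^k}{k!}\le\lambda_j\le n\sum_{k\ge j-1}\frac{w^k}{k!}.
$$
Uniformly in $1\le j\le n$, it follows that
$$
\log\lambda_j=-j\log n+O(n). \tag{16}
$$
By (7) and Theorem 2(iii), $\limsup\log\mathrm{MB}_n/(n\log n)\le p/2$.

**The constant function.** Pointwise, $\mathbf 1=\sum_ja_je_{2j}$, where $a_j^2=\binom{2j}j4^{-j}\asymp(j+1)^{-1/2}$. The partial sum over $j\le n$ has squared RKHS norm $O(\sqrt n)$, and the remainder has sup norm at most $n^{-n}e^{O(n)}$. By (16), the remainder tends to zero in $|\cdot|_0$. Together with Lemma 2(b), this gives
$$
c\le|\mathbf 1|_\delta^2\le c'\sqrt n,\qquad0\le\delta\le1 . \tag{17}
$$
The order $\sqrt n$ at $\delta=0$ is known from Xu and Stein (2017).

**Lower bound.** Fix $0<q<\eta'<\eta<p$. Apply Lemma 6 with $f=\mathbf 1$ and an exact minimizer $\delta_0$. If $\delta_0>\delta_n(\eta')$, then $G_\eta(\delta_0)\le G_\eta\{\delta_n(\eta')\}$, together with (9) and (17), gives
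$$(\eta-\eta')\log\{S_n(\eta')/s_{\delta_0}^2\}\le O(\log n).$$
Otherwise $s_{\delta_0}^2\ge S_n(\eta')$. In both cases, Lemma 2(c), (16) and (17) yield
$$
A\ge n^{qn/2}e^{-O(n)} .
$$

By Lemma 6 and (17), $\tilde s\ge cA$ with probability tending to one. Then $\tilde\delta\le\sigma^2n/\tilde s^2\le n^{-qn}e^{O(n)}$. Apply (11) to $x=\mathbf 1-\hat b/(\theta A)$ at $\tilde\delta$. With probability tending to one, we obtain $f^*\in\mathcal H$ such that
$$
\|f^*\|_{\mathcal H}^2=o(\sqrt n),\qquad \|\mathbf 1-\hat b/(\theta A)-f^*\|\le n^{-qn/2}e^{O(n)} . \tag{18}
$$

Fix $0<\gamma<q/2$, and suppose that $\|\hat b\|_\infty\le An^{-\gamma n}$. The function $\chi(z)=\{f^*(z)-1\}e^{wz^2/2}$ is entire and satisfies
$$|\chi(z)|\le(1+\|f^*\|_{\mathcal H})\,e^{w|z|^2/2}.$$
By (18), its modulus on the grid is at most $n^{-\gamma n}e^{O(n)}$. Its interpolating polynomial obeys a bound of the same form on the unit disc. Hermite's remainder formula, applied on the circle of radius $\sqrt n$, bounds the interpolation error on the unit disc by $n^{-n/2}e^{O(n)}$.

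By Cauchy's estimate, every Taylor coefficient of $\chi$ therefore has modulus at most $n^{-\gamma n}e^{O(n)}$. For $2j\le\gamma n$, the coefficient of $e_{2j}$ in $f^*$ then differs from $a_j$ by at most
$$
\{(2j)!/w^{2j}\}^{1/2}n^{-\gamma n}e^{O(n)}\le n^{-\gamma n/2}e^{O(n)} .
$$
This gives $\|f^*\|_{\mathcal H}^2\ge c\sqrt{\gamma n}$, contradicting (18).

Hence $\|\hat b\|_\infty\ge n^{(q/2-\gamma)n}e^{-O(n)}$ with probability tending to one. Letting $\gamma\downarrow0$ and $q\uparrow p$ completes the proof. ∎
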